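# Pairwise combination of mixed integer inequalities on scenario trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a logarithmic factor in the exponent, how many steps it takes to obtain the valid inequalities of a class of stochastic mixed integer programs by combining inequalities two at a time. The programs have one continuous variable at each node of a scenario tree, and each row bounds the sum of these variables along a path from the root. Every sound rule of combination is allowed, and intermediate inequalities may be nonlinear in the integer variables. Let the tree have $n$ nodes, let every non-leaf node have at least two children, and let $h$ be the largest number such that there are $h$ disjoint subtrees with at least $h$ nodes each. Then the worst-case number of steps lies between $2^{\Omega(h)}$ and $n^{O(h)}$. It is polynomial for two stages and can be $2^{\Omega(\sqrt n)}$ for three. The lower bound uses coefficients with polynomially many bits. It extends to stochastic capacitated lot-sizing, and to branch-and-cut with pairing, mixing, disjunctive and few-row cuts, provided that disjunctions involve only integer variables and no continuous variables are added.

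## 1 Introduction

Guan, Ahmed and Nemhauser [9] introduced *pairing*, an operation that turns two valid inequalities of a mixed integer program into a third. They found good orders in which to apply it for nested systems, which model a single scenario, and for disjoint systems, which model two stages. They named the search for good pairing sequences as a key problem, and the extension to scenario trees as their next goal. Families of such inequalities for trees were later given in [4, 10], where the related mixing procedure [11] also appears. We ask whether short sequences of pairwise combinations can produce *all* the valid inequalities on a tree, with pairing or with any other rule.

For trees in which every non-leaf node has at least two children, the answer depends on one parameter. The *index* of a tree is the largest $h$ such that it has $h$ disjoint subtrees with at least $h$ nodes each. Paths and two-stage trees have index one. A three-stage tree with $n$ nodes can have index about $\sqrt n$, which is the maximum possible.

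Section 2 defines pairwise derivations, in which all reasoning about the integer variables alone is free. In Section 3 we show that $n^{O(h)}$ steps always suffice. Since integer reasoning is free, this is not a bound on running time. In Section 4 we show that $2^{\Omega(h)}$ steps can be necessary, even if every integer variable is binary and appears in a single row. This bound is unconditional. It uses exponentially large coefficients, and we show that these cannot be avoided. Section 5 applies it to branch-and-cut, lot-sizing and dynamic programming, and Section 6 concludes.

Earlier exponential bounds for cutting plane proofs rest on Pudlák's interpolation method [16]. It has been extended to split cuts [1], mixing cuts [2], arbitrary sound two-premise rules [6] and general branching [8]. The hard instances there are pure integer programs, which are trivial in our model. Dey and Shah [3] proved an exponential bound for deterministic lot-sizing under general branching, but without cuts.

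The closest work in method concerns circuits built from maxima, sums and positive scalings. Hertrich and Loho [12] bounded their size from below by extension complexity. Hertrich and Stargalla [13] proved exponential bounds for bipartite matchings and directed spanning trees, in the tradition of Jerrum and Snir [14]. As in [14], we show that some intermediate result serves only a small fraction of the optimal solutions. Our linear programs, however, live on a tree, and the obstruction comes from the arithmetic of the costs.

## 2 Pairwise derivations

Let $\mathcal T$ be a tree with node set $V$, root $0$ and $n=|V|\ge2$. Let $\mathcal P(i)$ be the set of nodes on the path from $0$ to $i$, with incidence vector $\chi^i$. The *subtree* $\mathcal V(i)$ consists of $i$ and all its descendants. We write $e^i$ for a unit vector and $\lambda(S)=\sum_{i\in S}\lambda_i$. A *tree system* is a set

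$$X=\Big\{(x,y)\in Z\times\mathbb R^V_+:\ \sum_{j\in\mathcal P(i)}y_j\ge d_i(x),\ i\in V\Big\},\tag{1}$$

where $Z$ is a nonempty set of non-negative integer vectors and each $d_i$ is affine. It is *disjoint* if each integer variable appears in only one row.

**Definition 1** *The index $h$ of $\mathcal T$ is the largest integer such that $h$ pairwise disjoint subtrees have at least $h$ nodes each.*

**Definition 2** *A statement is a pair $(a,F)$, with $a\in\mathbb R^V$ and $F:Z\to\mathbb R\cup\{-\infty\}$, read as $ay\ge F(x)$. A derivation is a list of statements, each of which is an axiom or has the following property. For every $x\in Z$ there are at most two earlier statements such that every $y\in\mathbb R^V$ satisfying them at $x$ also satisfies the new statement at $x$.*

The two premises may depend on $x$, and statements may be reused. Unless we say otherwise, the axioms are the rows of (1) and the bounds $y_i\ge0$. Let $L(\mathcal T)$ be the least $L$ such that every valid inequality of every tree system on $\mathcal T$ has a derivation of length at most $L$.

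**Example.** Suppose that $y_0+y_1\ge x_1$ and $y_0+y_2\ge x_2$, and that $Z$ consists of the binary vectors with $x_1+x_2\le1$. Adding bounds gives $y_0+y_1+y_2\ge x_1$ and $y_0+y_1+y_2\ge x_2$. At each $x\in Z$, one of these implies $y_0+y_1+y_2\ge x_1+x_2$.

The usual operations have short derivations.

1. A non-negative combination of $m$ statements takes at most $m$ further statements.
2. Pairing and mixing first raise the continuous coefficients of their inputs to a common vector, which takes $O(n)$ statements per input. At each $x$, the strongest of the raised inputs then implies the output.
3. An inequality that holds only for $x\in Z'\subseteq Z$ is a statement with $F=-\infty$ outside $Z'$. A cut from a disjunction on the integer variables therefore takes one non-negative combination per term, and one final statement. This includes split, mixed integer rounding and Gomory mixed integer cuts.

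Conversely, pairing alone has the full strength of Definition 2 once the integer part of the model may be reformulated.

**Theorem 1** *Let $Z$ be finite. Suppose that a linear inequality has a derivation of length $L$ in which all vectors $a$ and all values $F(x)$ are rational. Allow new integer variables that are functions of $x$, and take as given the linear inequalities that hold among the integer variables alone. Then the inequality can be obtained by $O(L^3)$ pairings and non-negative combinations of two inequalities.*

**Proof:** See the Appendix. □

## 3 The small index case

For $c\in\mathbb R^V_+$ let

$$Q(c)=\{\lambda\in\mathbb R_+^V:\ \lambda(\mathcal V(i))\le c_i,\ i\in V\}.$$

The subtrees form a laminar family, so the constraint matrix is totally unimodular. By duality,

$$\Phi_c(x):=\min\{cy:(x,y)\in X\}=\max\{\lambda d(x):\lambda\in Q(c)\}.$$

Every valid inequality $cy\ge f(x)$ has $c\ge0$ and $f\le\Phi_c$, so it suffices to derive $(c,\Phi_c)$. At the cost of one statement we replace $d_0$ by $\max\{d_0,0\}$. For integer $c$, there is then always an optimal integer $\lambda$ with $\lambda(V)=c_0$.

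Let $C\subset\mathbb R^V_+$ be a finite set containing $0$, and consider pairs $(a,\lambda)$ with $a\in C$. The pairs of the form $(a,0)$ or $(v\chi^i,ve^i)$ are *initial*. A *move* produces $(a,\lambda'+\lambda'')$ from $(a',\lambda')$ and $(a'',\lambda'')$, provided that $a\ge a'+a''$.

**Lemma 1** *Suppose that, for every $x\in Z$, at most $R$ moves produce a pair $(c,\lambda)$ with $\lambda d(x)=\Phi_c(x)$. Then $(c,\Phi_c)$ has a derivation of length $O((R+n)|C|^3)$.*

**Proof:** Start with the initial pairs, and in each round make all possible moves. Let $F^p_a(x)$ be the largest value of $\lambda d(x)$ among the pairs $(a,\lambda)$ present after $p$ rounds.

From the bounds, derive $(a,0)$ for all $a\in C$, and $(a-a'-a'',0)$ for all triples in $C$ with $a\ge a'+a''$. At each $x$, the statement $(a,F_a^0)$ follows from $(a,0)$ or from a row. Given all the statements $(a,F^p_a)$, derive their pairwise sums. At each $x$, the statement $(a,F^{p+1}_a)$ follows from one of these sums and the corresponding $(a-a'-a'',0)$. Finally, $F^R_c\ge\Phi_c$. □

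**Lemma 2** *Let $P\subseteq V$ be connected with top node $t$, let $u\ge0$ be supported on $P\setminus\{t\}$, and let $W$ be a positive integer. There is a set $C$ of $O(nW)$ vectors with the following property. If $\lambda\ge0$ is integer and supported on $P$, with $\lambda(P)\le W$ and $\lambda(\mathcal V(i))\le u_i$ for $i\in P\setminus\{t\}$, then $|P|-1$ moves produce $(\lambda(P)\chi^t+u,\lambda)$.*

**Proof:** Work upward. At node $i$, start from $(\lambda_i\chi^i,\lambda_ie^i)$. Add the pairs of its children $k\in P$ in a fixed order, each time raising coordinate $k$ to $u_k$. Each vector used is $v\chi^i$, with $v\in\{0,\dots,W\}$, plus the restriction of $u$ to the subtrees of the children already added. □

Taking $P=V$ shows that, on any tree, integer costs bounded by $W$ admit derivations of length polynomial in $n$ and $W$. To treat large costs we split them into small ones, in the spirit of Frank and Tardos [7].

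**Lemma 3** *Consider a tree with $m$ nodes and a cost vector $c\ge0$.*

*(a) There are integer vectors $c^1,\dots,c^m$ with entries in $[0,m!]$, and numbers $\theta_s\ge0$, such that $c=\sum_s\theta_sc^s$ and every vertex of $Q(c)$ has the form $\sum_s\theta_s\lambda^s$ with integer $\lambda^s\in Q(c^s)$.*

*(b) If $c$ is integer, there is an integer $c'\ge0$ with $0\le c-2c'\le m(2m+4)\,m!$ such that every integer $\lambda\in Q(c)$ admits an integer $\lambda'\in Q(c')$ with $\lambda-2\lambda'\in Q(c-2c')$.*

**Proof:** See the Appendix. □

The next proof adapts two ideas from network flows: scaling [5], and the contraction of arcs whose flow is large at the current scale [15].

**Theorem 2** *For every tree with $n$ nodes and index $h$, we have $L(\mathcal T)\le n^{O(h)}$.*

**Proof:** By Lemma 3(a), $\Phi_c\le\sum_s\theta_s\Phi_{c^s}$. So we may assume that $c$ is integer with entries at most $n!$. Let $\lambda\in Q(c)$ be integer with $\lambda(V)=c_0$, and put $\mu_i=c_i-\lambda(\mathcal V(i))$. We produce $(c,\lambda)$ in polynomially many moves. We then show that only $n^{O(h)}$ vectors occur over all choices of $\lambda$, so that Lemma 1 applies.

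*Digits.* Call node $i$ *small* if $|\mathcal V(i)|\le h$, and *big* otherwise. The root is big, and at most $h$ big nodes have pairwise disjoint subtrees. Apply Lemma 3(b) repeatedly to each maximal subtree of small nodes, and write $\lambda_i$ in binary at each big node. With $J=\lfloor\log_2n!\rfloor+1$, this gives non-negative integer vectors $\lambda^j$ and $r^j$ such that

$$\lambda=\sum_{j=0}^{J-1}2^j\lambda^j,\qquad\text{and}\qquad c_i=\sum_{j=0}^{J-1}2^jr^j_i,\quad \lambda^j(\mathcal V(i))\le r_i^j\quad\text{for small }i.$$

The vectors $r^j$ do not depend on $\lambda$. Let $W$ be the least power of two that is at least $nh(2h+4)\,h!$. Then $W=n^{O(h)}$ and $\lambda^j(V)\le W$. Put $\lambda^j=0$ and $r^j=0$ for all other integers $j$, and define

$$U_j=2^jW,\qquad \lambda^{\ge j}=\sum_{l\ge j}2^l\lambda^l,\qquad c^{\ge j}=\sum_{l\ge j}2^lr^l,\qquad \hat\lambda^j_i=U_j\lceil\lambda_i/U_j\rceil .$$

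Note that $\lambda^{\ge j}\le\lambda\le\hat\lambda^j\le\hat\lambda^{j+1}$.

*Pieces.* A *piece* is a set $P=\mathcal V(t)\setminus\bigcup_{k\in K}\mathcal V(k)$, where $t$ is big and $K$ is a set of big proper descendants of $t$ with disjoint subtrees. The nodes of $K\cup\{t\}$ are its *ends*. Since $|K|\le h$, there are $n^{O(h)}$ pieces. Define

$$a^{P,j}_i=\begin{cases}\lambda^{\ge j}(P)&\text{if } i\in\mathcal P(t),\\ c_i-\hat\lambda^j(\mathcal V(i)\setminus P)-U_j&\text{if } i\in P\setminus\{t\}\text{ is big},\\ c_i^{\ge j}&\text{if } i\in P\text{ is small},\\0&\text{otherwise.}\end{cases}$$

Call a big node $i$ *$j$-loose* if $\mu_i\ge(n+1)U_j$. The root is never loose. At scale $j$, partition $V$ into the pieces whose top nodes are the big nodes that are not $j$-loose. By downward induction on $j$, we produce the pair $(a^{P,j},\lambda^{\ge j}|_P)$ for each piece $P$ of this partition. At scale $J$ no node is loose, and all these pairs are $(0,0)$.

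To pass from $j+1$ to $j$, first take each piece $P$ of scale $j+1$. Apply Lemma 2 to $\lambda^j|_P$, with $u_i=W$ at big nodes and $u_i=r^j_i$ at small nodes, and with all pairs multiplied by $2^j$. Add the result to $(a^{P,j+1},\lambda^{\ge j+1}|_P)$. The sum of the two vectors is at most $a^{P,j}$, because $U_{j+1}=2U_j$ and $\hat\lambda^j\le\hat\lambda^{j+1}$. So one move gives $(a^{P,j},\lambda^{\ge j}|_P)$.

Next take, one at a time, the nodes $k$ that are $j$-loose but not $(j+1)$-loose. Merge the current piece $P''$ with top $k$ into the current piece $P'$ that contains the parent of $k$. Let $t$ be the top of $P'$, and let $P=P'\cup P''$. The merge is a move if $a^{P,j}\ge a^{P',j}+a^{P'',j}$. At a node strictly between $t$ and $k$, the two sides differ by $\hat\lambda^j(P'')-\lambda^{\ge j}(P'')\ge0$. At node $k$ we have $a^{P',j}_k=0$ and

$$a^{P,j}_k\ \ge\ c_k-\lambda(\mathcal V(k)\setminus P'')-(n+1)U_j\ =\ \lambda(P'')+\mu_k-(n+1)U_j\ \ge\ a^{P'',j}_k.$$

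All other coordinates agree. This completes the induction.

Stop at the first $j$ with $(n+1)U_j\le1$. Then $j<0$, so $\lambda^{\ge j}=\lambda$, and every end $k$ has $\mu_k=0$. For a piece whose ends have this property, let $a^P$ equal $\lambda(P)$ on $\mathcal P(t)$, equal $c_i-\lambda(\mathcal V(i)\setminus P)$ at $i\in P\setminus\{t\}$, and vanish elsewhere. Then $a^P\ge a^{P,j}$, and $a^{P'\cup P''}=a^{P'}+a^{P''}$ for adjacent pieces. So we can raise each vector to $a^P$ and merge all the remaining pieces. The result is $(a^V,\lambda)=(c,\lambda)$.

*Counting.* There are $O(n\log n)$ scales, with $O(n)$ moves at each. For each $P$ and $j$, Lemma 2 uses $O(nW)$ vectors. The vector $a^P$ is determined by $P$, since $\lambda(\mathcal V(k))=c_k$ at its ends.

The vector $a^{P,j}$ is determined by $P$, $j$, the numbers $\hat\lambda^j(\mathcal V(k))$ for $k\in K$, and $\lambda^{\ge j}(P)$. Whenever it is used, no end of $P$ is $(j+1)$-loose, so $0\le\mu_k<2(n+1)U_j$ at every end. Hence $\hat\lambda^j(\mathcal V(k))$ is a multiple of $U_j$ within $O(n)U_j$ of $c_k$, and has $O(n)$ possible values. Also $0\le\lambda(P)-\lambda^{\ge j}(P)\le U_j$. Hence $\lambda^{\ge j}(P)$ is a multiple of $2^j$ within $O(n^2)U_j$ of $c_t-\sum_{k\in K}c_k$, and has $O(n^2W)$ possible values. In total, $n^{O(h)}$ vectors occur. □

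## 4 The large index case

Suppose that the objective $cy-f(x)$, with $f$ affine, has minimum $0$ over $X$. An *$\varepsilon$-certificate* is a derivation of $0\ge1$ that may use the *cutoff*

$$-cy\ge\varepsilon-f(x)$$

as an additional axiom. A derivation of $cy\ge f(x)$ extends to an $\varepsilon$-certificate, for any $\varepsilon>0$, with two more statements. We prove the lower bound for certificates.

Throughout this section, every non-leaf node has at least two children and $h$ is sufficiently large. A subtree with at least $h$ nodes then has at least $(h+1)/2$ leaves. Put

$$b=\lfloor(h-3)/8\rfloor,\qquad q=2^b-1,\qquad r=bq .$$

Choose nodes $u_1,\dots,u_b,u_*$ whose subtrees are disjoint and have at least $4b+2$ leaves each. We assign costs as follows.

1. For $k=1,\dots,b$, node $u_k$ has cost $q$. Below it we choose a set $G_k$ of $3b$ leaves, labelled $(k,j,i)$ for $0\le j<b$ and $i\in\{1,2,3\}$. Leaf $(k,j,i)$ has cost $2^j$.
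2. Below $u_*$ we choose a set $G_*$ of $2b$ leaves with costs $2^0,\dots,2^{2b-1}$, and a set $E$ of $2b+2$ further leaves with cost $r$.
3. All other nodes, including the root, have cost $r$.

Let $G=G_*\cup G_1\cup\dots\cup G_b$. A *pattern* is a vector $\xi=(s,z)\in\{0,1\}^b\times\{0,1\}^G$. Write $t_k=\sum_{g\in G_k}c_gz_g$. The pattern is *admissible* if

$$qs_k\le t_k\le q\quad(k=1,\dots,b),\qquad \sum_{g\in G}c_gz_g=r .$$

Write these $2b+2$ inequalities as $D_g(\xi)\le0$, $g\in E$, where each $D_g$ is affine with integer coefficients. Define

$$H_g(\xi)=\begin{cases}s_k+2z_g&\text{if } g\in G_k,\\ 2z_g&\text{if } g\in G_*,\\ 3rD_g(\xi)&\text{if } g\in E,\end{cases}\qquad\qquad \varphi(\xi)=2r+q\sum_{k=1}^bs_k\ \le\ 3r.$$

Let $\nu(\xi)$ be the integer whose binary digits are the entries of $\xi$. Let $S=|G\cup E|$, $\bar H=\max_{g,\xi}|H_g(\xi)|$ and $N=Sr(\bar H+3)$.

Each leaf $g\in G\cup E$ has its own vector $x^g$ of binary variables, which ranges over all patterns, and the row

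$$\sum_{j\in\mathcal P(g)}y_j\ge N\nu(x^g)+H_g(x^g).\tag{2}$$

All other nodes have $d_i=0$. This tree system is disjoint, and $Z$ is a full 0-1 cube. Fix $g_0\in E$. Put $\gamma_g=1/S$ for $g\in(G\cup E)\setminus\{g_0\}$, and choose $\gamma_{g_0}$ so that $\gamma(G\cup E)=r$. The objective is $cy-f(x)$, where

$$f(x)=N\sum_{g\in G\cup E}\gamma_g\nu(x^g)+\varphi(x^{g_0}).$$

For an admissible $\xi$, let $x(\xi)$ have $x^g=\xi$ for all $g$. Let $y(\xi)$ have $y_0=N\nu(\xi)+1$, $y_{u_k}=s_k$, $y_g=z_g$ for $g\in G$, and zeros elsewhere. Let $\mathcal W(\xi)$ consist of the directions

$$w^k=e^{u_k}-\sum_{g\in G_k}z_ge^g\qquad\text{for each $k$ with }s_k=1,$$

$$w^0=e^0-\sum_{k:\,s_k=1}e^{u_k}-\sum_{k:\,s_k=0}\ \sum_{g\in G_k}z_ge^g-\sum_{g\in G_*}z_ge^g .$$

The points $(x(\xi),y(\xi)\pm w)$, with $\xi$ admissible and $w\in\mathcal W(\xi)$, are the *test points*.

**Lemma 4** *The minimum of $cy-f(x)$ over $X$ is $0$, and every test point is optimal.*

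**Proof:** For $(x,y)\in X$ and $\lambda\in Q(c)$ we have $cy\ge\lambda d(x)$. In each of three cases we give a $\lambda\in Q(c)$ with $\lambda(V)=r$ and $\lambda d(x)\ge f(x)$.

(i) Suppose that $\nu(x^g)>\nu(x^{g'})$ for some $g,g'$. Take $\lambda=\gamma+(e^g-e^{g'})/S$. It is non-negative and $\lambda(G)\le1$, so it lies in $Q(c)$. Its value is at least $N\sum_l\gamma_l\nu(x^l)+N/S-r\bar H$, and $N/S-r\bar H=3r$.

(ii) Suppose that all $x^g$ equal $\xi$, and that $D_{g'}(\xi)\ge1$ for some $g'\in E$. Put weight $1$ on $g'$, and distribute $r-1$ over $G_*$ according to its binary expansion. The value is at least $rN\nu(\xi)+3r$.

(iii) Suppose that all $x^g$ equal an admissible $\xi$. Take $\lambda_g=c_gz_g$ on $G$. The value is $rN\nu(\xi)+\sum_ks_kt_k+2r=f(x)$.

For admissible $\xi$, we have $cy(\xi)=f(x(\xi))$, and $cw=0$ for all $w\in\mathcal W(\xi)$. At $y(\xi)$, the rows (2) with $z_g=1$ are tight, and $w$ does not change their left-hand sides. The other rows (2) have slack at least one, and $w$ changes them by at most one. Finally, $y(\xi)\pm w\ge0$. So the test points are feasible and have value $0$. □

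We now draw an admissible pattern at random. A *switch* is a pair of disjoint sets of leaves of equal cost. For each $k$ there are three families of switches:

- $\{(k,j,1)\}$ and $\{(k,j,2)\}$, for $0\le j<b$;
- $\{(k,j+1,1)\}$ and $\{(k,j,1),(k,j,2)\}$, for even $j\le b-2$;
- the same sets, for odd $j\le b-2$.

Within a family the switches are disjoint, and taking one side of each costs at most $q$ in total.

Independently for each $k$, choose one of four equally likely modes. In the *free* mode, $s_k=0$ and $t_k$ is uniform on $\{0,\dots,q\}$, written in binary on the leaves $(k,j,1)$. Each of the other modes corresponds to a family. There $s_k=1$, independent fair coins select one side of each switch, and the leaves $(k,j,3)$ bring $t_k$ up to $q$. This last part does not depend on the coins. Finally, $r-\sum_kt_k$ is written in binary on $G_*$. We set $z_g=1$ exactly for the selected leaves.

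For $a\in\mathbb R^V$, let $\theta_k$ denote its coordinate at leaf $(k,0,1)$. Take a shortest closed interval that contains $\theta_k$ for more than $2b/3$ indices $k$. Let $\rho(a)$ be its length and $\omega(a)$ its midpoint. Define the seminorm

$$\|a\|_\xi=\max\{|aw|:w\in\mathcal W(\xi)\}.$$

**Lemma 5** *Let $\Gamma=2^{b+5}$ and $\eta=(15/16)^{b/12}+2^{1-b}$. For every $a\in\mathbb R^V$,*

$$\Pr\big[\rho(a)>\Gamma\|a\|_\xi\big]\le\eta .$$

**Proof:** We may assume that $\rho=\rho(a)>0$. Put $\Delta=2^{-b-4}\rho$, so that the event in question is $\|a\|_\xi<\Delta/2$. Call $k$ *irregular* if the sums of $a$ over the two sides of one of its switches differ by at least $\Delta$, and *regular* otherwise.

Let $k$ be irregular. With probability $1/4$, its mode is the family of such a switch. Given the other coins, the two possible values of $aw^k$ then differ by at least $\Delta$. So with probability at least $1/8$, we have $s_k=1$ and $|aw^k|\ge\Delta/2$. These events are independent. If at least $b/6$ indices are irregular, the probability in the lemma is at most $(7/8)^{b/6}\le\eta$.

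Now suppose that more than $5b/6$ indices are regular. For regular $k$, the switches give $|a_{(k,j+1,1)}-2a_{(k,j,1)}|\le2\Delta$. By induction, $|a_{(k,j,1)}-2^j\theta_k|\le2(2^j-1)\Delta$. Summing over $j$, a regular $k$ in the free mode satisfies

$$\Big|\sum_{g\in G_k}a_gz_g-\theta_kt_k\Big|\le2^{b+1}\Delta=\rho/8.\tag{3}$$

Any set of more than $2b/3$ indices contains two with $|\theta_k-\theta_l|\ge\rho$. Removing such pairs one at a time, we find at least $b/12$ disjoint pairs of regular indices with this property. Except with probability $(15/16)^{b/12}$, both members of one of these pairs are free.

Condition on the modes, fix such a pair $k,l$, and condition on all choices made for the other indices. Then $t_k$ and $t_l$ are independent and uniform, and the part of $\xi$ on $G_*$ depends only on $t_k+t_l$. By (3), there is a function $\psi$ such that

$$\big|aw^0-\psi(t_k+t_l)+(\theta_k-\theta_l)t_k\big|\le\rho/4 .$$

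If $|aw^0|<\Delta/2\le\rho/4$, then $|\psi(t_k+t_l)-(\theta_k-\theta_l)t_k|<\rho/2$. For each value of $t_k+t_l$, at most one integer $t_k$ satisfies this. So it holds for fewer than $2^{b+1}$ of the $4^b$ outcomes, and the conditional probability is at most $2^{1-b}$. □

**Theorem 3** *There is a constant $\delta>0$ with the following property. Let $\mathcal T$ have sufficiently large index $h$, and let every non-leaf node have at least two children. Then there is a disjoint tree system on $\mathcal T$, with $O(h^4)$ binary variables, integer data of $O(h^2)$ bits and optimal value $0$, for which every $1$-certificate has length at least $2^{\delta h}$. This remains true if every valid inequality that contains the continuous variables of at most $\delta h$ leaves is admitted as an axiom.*

**Proof:** We treat $\varepsilon$-certificates for (2) with $\varepsilon=2^{-2b-5}$. Multiplying $d$ and $f$ by $1/\varepsilon$ rescales $y$ and gives the stated form.

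Apart from the cutoff, we admit as an axiom every statement that holds at all test points and has fewer than $b/3$ nonzero coordinates $\theta_k$. This includes all the axioms in the theorem. Each such axiom has $\omega(a)=0$, whereas the cutoff has $\omega(-c)=-1$.

Suppose that a certificate has length $L<1/\eta$. By Lemma 5, there is an admissible $\xi$ such that

$$\rho(a)\le\Gamma\|a\|_\xi\tag{4}$$

for all its statements $(a,F)$. Fix $x=x(\xi)$ and $\bar y=y(\xi)$, write $F$ for $F(x)$, and delete the statements with $F=-\infty$.

Since the list ends with $0\ge1$, some derived statement has inconsistent premises at $x$. Truncate the list at the first one. By Farkas' lemma, we can replace it by a non-negative combination $(0,F)$ of its premises with $F>0$. This statement also satisfies (4). Again by Farkas' lemma, every derived statement now satisfies

$$a=\pi'a'+\pi''a'',\qquad F\le\pi'F'+\pi''F'',\qquad\pi',\pi''\ge0,$$

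where the terms of absent premises are omitted.

We attach two numbers $\sigma,\tau$ to each statement. The cutoff has $\sigma=0$ and $\tau=1$. Any other axiom has $\sigma=a\bar y-F$ and $\tau=0$. A derived statement has $\sigma=\pi'\sigma'+\pi''\sigma''$ and $\tau=\pi'\tau'+\pi''\tau''$. We claim that the $p$th statement satisfies

$$\|a\|_\xi\le\sigma,\qquad a\bar y-F\ge\sigma-\varepsilon\tau,\qquad\omega(a)+\tau\le p\,\Gamma\sigma .\tag{5}$$

For the cutoff, this follows from Lemma 4. Any other axiom holds at $\bar y\pm w$ for all $w\in\mathcal W(\xi)$. This gives the first inequality, and the other two are then immediate.

For a derived statement, the first two inequalities follow from those of its premises. For the third, note that three sets of more than $2b/3$ indices have a common element. At that index, the coordinates of $a$, $a'$ and $a''$ all lie in their respective intervals. Using (4), we get

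$$\begin{aligned}\omega(a)&\le\pi'\omega(a')+\pi''\omega(a'')+\tfrac12\big(\rho(a)+\pi'\rho(a')+\pi''\rho(a'')\big)\\&\le\pi'\omega(a')+\pi''\omega(a'')+\Gamma\sigma .\end{aligned}$$

Adding $\tau$ and applying the induction hypothesis proves (5).

The last statement has $a=0$ and $F>0$. So (5) gives $0\le\sigma<\varepsilon\tau$ and $\tau\le L\Gamma\sigma$. Hence $L>1/(\Gamma\varepsilon)=2^b>1/\eta$, a contradiction. Therefore $L\ge1/\eta=2^{\Omega(h)}$. □

Theorems 2 and 3 together give the main result.

**Theorem 4** *If $\mathcal T$ has $n$ nodes and index $h$, and every non-leaf node has at least two children, then*

$$2^{\Omega(h)}\le L(\mathcal T)\le n^{O(h)}.$$

A two-stage tree has $h=1$, so $L(\mathcal T)$ is polynomial. Let $\mathcal T_h$ be the three-stage tree in which every non-leaf node has $h$ children. It has index $h$ and $n=1+h+h^2$, so $L(\mathcal T_h)=2^{\Omega(\sqrt n)}$. The same bound holds for complete binary trees. Since $h\le\sqrt n$, no tree needs more than $2^{O(\sqrt n\log n)}$ statements.

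## 5 Applications

**Branch-and-cut:** Consider a search that branches on arbitrary conditions on the integer variables. It prunes a node when the linear program there, including the cutoff, is infeasible. It may introduce integer variables that are functions of $x$. It may add the following cuts, locally or globally:

(i) pairing and mixing inequalities;

(ii) cuts from any disjunction on the integer variables;

(iii) any inequality valid for the mixed integer set defined by the variable bounds and $k$ non-negative combinations of available inequalities.

The *size* of the search counts its nodes, its cuts, the inputs of the cuts (i) and the terms of the cuts (ii).

**Corollary 1** *There is a constant $\delta'>0$ such that, for sufficiently large $h$ and $k\le\delta'h/\log h$, every such search that proves optimality for the instance of Theorem 3 on $\mathcal T_h$ has size at least $2^{\delta'h}$.*

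**Proof:** Section 2 covers local inequalities and the cuts (i) and (ii). Consider a cut (iii) with continuous part $a$, obtained from rows with continuous parts $a^1,\dots,a^k$. For fixed $x$, minimize $ay$ subject to these rows and the bounds. The dual is a maximization over multipliers $\pi\in\mathbb R^k_+$. Its domain is a union of faces of the arrangement of the $n+k$ hyperplanes

$$\pi_l=0\quad(l=1,\dots,k),\qquad \sum_l\pi_la^l_i=a_i\quad(i\in V),$$

and its objective is linear on each face. This arrangement does not depend on $x$. So, at each $x$, either a vertex of the arrangement proves the cut or a ray proves infeasibility. Deriving all these combinations takes $(n+k)^{O(k)}$ statements, and the cut follows with one more.

A pruned node gives the statement $0\ge1$ on its part of $Z$, and these parts cover $Z$. A search of size $M$ thus yields a $1$-certificate of length $M^{O(1)}(n+k)^{O(k+1)}$. The claim follows from Theorem 3. □

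**Stochastic capacitated lot-sizing:** This problem, studied in [10], has a production variable $y_i$ and a binary set-up variable $x_i$ at each node. Its constraints are

$$\sum_{j\in\mathcal P(i)}y_j\ge d_{0i},\qquad0\le y_i\le C_ix_i,$$

where $d_{0i}$ is the cumulative demand and $C_i$ is the capacity.

**Corollary 2** *There are instances with $h^2$ scenarios, two branching periods, non-negative integer data and encoding length polynomial in $h$, for which every pairwise derivation refuting a cost of at most the optimum minus one has length $2^{\Omega(h)}$.*

**Proof:** Take the instance of Theorem 3 on $\mathcal T_h$ and complement its binary variables. Since $N>2\bar H$, row (2) becomes

$$\sum_{j\in\mathcal P(g)}y_j+\sum_lC_{gl}\bar x^g_l\ge\beta_g,$$

with $C_{gl}>0$ and $\beta_g>0$. Each $\bar x_l^g$ has a positive cost.

Append to leaf $g$ a path with one period for each $l$. This period has capacity $C_{gl}$, set-up variable $\bar x^g_l$ and no unit cost. Place demand $\beta_g$ at the end of the path. Give the original nodes free set-ups, and capacities that exceed all coordinates of the test points. The optimal value is unchanged, apart from the constant term of the objective.

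In a refutation for this instance, substitute $C_{gl}\bar x^g_l$ for production in the new periods, and set the free set-ups to one. The result is a certificate for the tree system whose axioms are among those admitted in the proof of Theorem 3. □

**Dynamic programming:** Consider circuits with inputs $d_i$ and $0$, whose gates take the maximum or the sum of two values, or multiply a value by a positive constant. They model dynamic programs that do not subtract; compare [12, 13, 14].

**Corollary 3** *For every tree and every $c\ge0$, a circuit of size $n^{O(h)}$ computes $d\mapsto\max\{\lambda d:\lambda\in Q(c)\}$. On $\mathcal T_h$, some $c$ requires size $2^{\Omega(h)}$.*

**Proof:** In the proof of Theorem 2, the recursion for $F^p_a$ is such a circuit. It is exact because every pair $(a,\lambda)$ produced by moves has $\lambda\in Q(a)$, and because $Q(c)=\sum_s\theta_sQ(c^s)$ in Lemma 3(a).

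For the lower bound, attach a statement $(a,F)$ to each gate. Let $F(x)$ be the value of the gate at $d(x)$, and let $a_i$ be its value at the incidence vector of $\mathcal V(i)$. The input $d_i$ gives the row of node $i$. Each gate follows from its inputs with $O(n)$ statements, and the output has $a\le c$ and $F=\Phi_c$. Theorem 3 applies. □

## 6 Conclusions

On trees in which every non-leaf node branches, the index determines the worst-case length of pairwise derivations up to a factor $\log n$ in the exponent. Single scenarios and two stages, the settings for which pairing was designed, both have index one. From three stages on, no order of combination and no stronger pairwise rule gives derivations of polynomial length in general.

The lower bound concerns exact optimization with large coefficients. It does not cover new continuous variables, branching on continuous variables, or dominance reductions. It also leaves open whether every valid inequality for stochastic *uncapacitated* lot-sizing can be obtained by polynomially many pairings and linear combinations in the original variables.

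## Appendix

**Proof of Theorem 1:** Recall the pairing of two inequalities with the same continuous part [9]. Let their integer coefficients be $p$ and $p'$, and let the right-hand side of the second exceed that of the first by $M\ge0$. The result keeps the larger right-hand side and has integer coefficients $\min\{p_j+M,\max(p_j,p'_j)\}$.

Since $Z$ is finite, each $F$ in the derivation is an affine function of one new non-negative integer variable. Its statement then becomes a linear inequality $A\ge0$. For the axioms and the last statement, the two forms differ by an equation among integer variables.

Consider a derived statement $(a,F)$. Its premises are consistent at every $x$, because (1) is feasible for every $x\in Z$. By duality, $a=\pi'a'+\pi''a''$ and $F(x)\le\pi'F'(x)+\pi''F''(x)$ for some $\pi',\pi''\ge0$. We may take the vectors with positive multipliers to be linearly independent. So at most $L^2$ combinations occur as $x$ varies.

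Number these combinations, and assign a suitable one to each $x$. Let the binary variable $v_s$ indicate that the assigned combination is among the first $s$, with $v_0=0$. For large $M$, the $s$th combination plus an inequality among integer variables gives

$$A+M(1-v_s+v_{s-1})\ge0.$$

For $s=1$ this is $A+M(1-v_1)\ge0$. Given $A+M(1-v_{s-1})\ge0$, add $M(1-v_s)\ge0$, and pair the result with the displayed inequality. The coefficients $-M$ and $M$ of $v_{s-1}$ become $0$, and all other coefficients agree. We obtain $A+M(1-v_s)\ge0$. The last $v_s$ equals one on $Z$, so $A\ge0$ follows after $O(L^2)$ operations. □

**Proof of Lemma 3:** (a) Add slack variables to the system defining $Q(c)$. By total unimodularity, the inverse of every basis matrix $B$ has entries in $\{0,\pm1\}$. Consider the cone of vectors $\tilde c$ such that $B^{-1}\tilde c\ge0$ for every basis with $B^{-1}c\ge0$. It contains $c$, and it lies in $\mathbb R^m_+$ because the slack basis is feasible. By Cramer's rule, its extreme rays have integer generators with entries at most $m!$.

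Carathéodory's theorem gives $c=\sum_{s=1}^m\theta_sc^s$, where each $c^s$ is such a generator or zero. If a vertex of $Q(c)$ has basis $B$, then the basic solutions $B^{-1}c^s$ supply the required integer points $\lambda^s\in Q(c^s)$.

(b) Put $\theta'_s=\max\{0,\lfloor\theta_s/2\rfloor-m-1\}$ and $c'=\sum_s\theta'_sc^s$. Since $0\le\theta_s-2\theta_s'\le2m+4$, the bounds on $c-2c'$ hold.

Write $\lambda$ as a convex combination of at most $m+1$ vertices, with weights $\pi_l$. By (a),

$$\lambda=\sum_{s,l}\theta_s\pi_l\lambda^{s,l}\qquad\text{with integer }\lambda^{s,l}\in Q(c^s).$$

Because $\sum_l\lfloor\theta_s\pi_l/2\rfloor\ge\theta_s'$, there are integers $0\le\kappa_{sl}\le\theta_s\pi_l/2$ with $\sum_l\kappa_{sl}=\theta'_s$. Then $\lambda'=\sum_{s,l}\kappa_{sl}\lambda^{s,l}$ is an integer point of $Q(c')$. In $\lambda-2\lambda'$, the points $\lambda^{s,l}$ have non-negative weights that sum to $\theta_s-2\theta'_s$ for each $s$. Hence $\lambda-2\lambda'\in Q(c-2c')$. □
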